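# Can Domain-Level Risks Deliver the Fast Rates of Variance-Based Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the between-domain variance of the risk has been proposed as a way to beat empirical risk minimization in distribution when an optimal model has constant loss. We determine the worst-case excess risk under this assumption. Consider $m$ independent observations in $n$ domains of given sizes, and $N$ bounded losses with $m<N\le e^m$. For every penalty level and all domain sizes, we prove upper and lower bounds that match up to absolute constants in the rate and in the penalty. We also find the minimax rate among all rules that see only per-domain empirical risks. For equal domain sizes it is

$$\min\Big\{\sqrt{\frac{\log N}{m}},\ \frac{\log N}{\sqrt{mn\log(1+m/n)}}\Big\},$$

whereas sample variance penalization attains $(\log N)/m$. For fixed $n$, a polynomial gap persists for losses that are affine in two parameters. For identical domains of equal size we obtain a different minimax rate, and $\log N$ domains then suffice for the fast rate.

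## 1 Introduction

Many domain generalization methods first average the loss within each domain and then combine the averages. Examples include group distributionally robust optimization (group DRO, [11]), the risk extrapolation methods MM-REx and V-REx [9], and risk variance penalization [14]. We ask how much of the statistical benefit of variance regularization survives the averaging.

The data are independent points $\mathbf z_{i,j}\sim P_{e_i}$, with $1\le i\le n$ and $1\le j\le m_i$. Write $m=\sum_i m_i\ge2$ and $\hat q_i=m_i/m$. The sizes are fixed until Section 4. Each model is identified with its loss $f\in\mathcal F$, which takes values in $[0,1]$. Let $R(f|e_i)$ and $V_{in}(f|e_i)$ be the mean and variance of $f$ in domain $e_i$, with hats denoting empirical versions. Define

$$\hat R(f)=\sum_i\hat q_i\hat R(f|e_i),\qquad \hat V_{out}(f)=\sum_i\hat q_i\big(\hat R(f|e_i)-\hat R(f)\big)^2,$$

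and define $R(f)$ and $V_{out}(f)$ in the same way from $R(f|e_i)$. Let $V(f)$ be the variance of $f$ under $\sum_i\hat q_iP_{e_i}$. An instance is *zero-variance* if some minimizer $f^*$ of $R$ has $V(f^*)=0$.

For a class of $N$ losses, put $t=\log N$. Empirical risk minimization (ERM) has excess risk $O(\sqrt{t/m})$. Maurer and Pontil [10] show that penalizing the sample standard deviation gives $O(t/m)$ on zero-variance instances, while ERM can remain slow. Duchi and Namkoong [4] give a convex surrogate for this penalty. The paper [1] studies the domain-level analogue

$$\hat f_\lambda\in\arg\min_{f\in\mathcal F}\ \hat R(f)+\lambda\sqrt{\hat V_{out}(f)}.\tag{1}$$

With $\lambda\asymp\sqrt{t/m}$, its Corollary 2 bounds the excess risk by

$$2\lambda\sqrt{V(f^*)}+\lambda\sum_i\sqrt{\hat q_i\hat V_{in}(\hat f_\lambda|e_i)}+O(t/m).\tag{2}$$

This gives an edge over ERM on zero-variance instances, provided the middle term is negligible. However, (1) does not control that term. *It is therefore unclear whether the edge can be guaranteed by a better proof, a different penalty level, or another way of combining the domain risks.*

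Earlier results do not settle this question. Empirical Bernstein inequalities [10, 13] use individual losses. Applying Theorem 11 of [10] directly to $n$ averages of equal size leaves a remainder of order $t/n$. Ibragimov and Müller [7] base inference on a few heterogeneous group estimates, assuming asymptotic normality and a common mean. The lower bound in [10] concerns ERM alone, and those in [5, 12] concern robust objectives. To our knowledge, the cost of seeing only domain averages has not been determined before.

For in-distribution excess risk on zero-variance instances, with $m<N\le e^m$ for finite classes, we show the following.

- The worst-case rate of (1) is $\sqrt{\kappa(\lambda)t/m}$, up to absolute constants in the rate and in $\lambda$. Here $\kappa(\lambda)\le1$ is an explicit function of the domain sizes. With the tuning of [1], there is no worst-case gain in rate over ERM once $m/n$ exceeds an absolute constant.
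- The minimax rate among all rules based on per-domain empirical risks is $\sqrt{\kappa(\infty)t/m}$. For equal sizes and $t=o(m)$, it has order $t/m$ only if the domains have bounded size.
- For equal sizes and $d\le n$, an affine class with $2d$ parameters forces expected excess risk of order $d/\sqrt{mn}$ on all such rules. This is tight up to a factor $\log m$.

Section 3.3 treats identical domains, and Section 4 treats random domain labels. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and numerical constants are not optimized.

## 2 Preliminaries

Section 2.1 defines the rules covered by our lower bounds. Section 2.2 introduces the quantity that governs the rates. Unless stated otherwise, $m+1\le N\le e^m$.

### 2.1 Risk-based methods see only a table

A *domain-level rule* is a possibly randomized map from the table

$$\big(\hat R(f|e_i)\big)_{f\in\mathcal F,\ 1\le i\le n}$$

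to an element of $\mathcal F$. It may know $\mathcal F$ and the domain sizes. Minimizing the ERM, group DRO, MM-REx or V-REx objective is a domain-level rule. So is (1), even with other anchor weights or with $\lambda$ chosen from the table. Sample variance penalization is not.

Our finite-class lower bounds use the class $\mathcal F_N$ of coordinate functions $f_a(\mathbf z)=x_a$, for $\mathbf x\in[0,1]^N$. These are the absolute losses of the predictors $\mathbf x\mapsto x_a$ when the label is zero.

### 2.2 A large class can hide noise in its heaviest domains

To motivate the definition, note that a centered lattice-valued noise sums to zero in domain $e_i$ with probability about $m_i^{-1/2}$. Among $N$ models, some will therefore look noiseless on a whole set $J$ of domains if $\sum_{i\in J}\log m_i$ is small compared with $t$. When $\lambda$ is finite, approximate cancellation is enough.

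Write $\hat q(J)=\sum_{i\in J}\hat q_i$ and $\hat q_{\max}=\max_i\hat q_i$. For $\lambda\in[0,\infty]$, call a nonempty set $J\subseteq\{1,\dots,n\}$ *$\lambda$-admissible* if

$$\sum_{i\in J}\log\Big(1+\min\Big\{m_i,\frac{\lambda^2}{\hat q(J)}\Big\}\Big)\le t.\tag{3}$$

Singletons are always admissible. Define

$$\kappa(\lambda)=\max\{\hat q(J):J\text{ is }\lambda\text{-admissible}\}.$$

This function is nonincreasing and equals $\kappa(\infty)$ for $\lambda^2\ge m$. It has three further properties.

(i) *If $n\lambda^2\le t$, then $\kappa(\lambda)=1$.* The full set satisfies (3) because $\log(1+x)\le x$.

(ii) *If $\lambda^2\ge2t\hat q_{\max}$, then $\kappa(\lambda)\le2t\hat q_{\max}$.* If $|J|=j\ge2t$, the sum in (3) is at least $j\log(1+2t/j)\ge2t\log2>t$. So admissible sets have fewer than $2t$ elements.

(iii) *Always $\kappa(\lambda)\ge t/(2m)$.* If some $m_i\ge t/2$, use that singleton. Otherwise, add domains until their total size first reaches $t/2$. The total is then below $t$, so the set is admissible.

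## 3 Limits of Variance-Based Regularization

### 3.1 Generalization

We first give a bound that contains no in-domain variance. Section 3.2 shows that its remainder cannot be improved beyond constants.

**Theorem 1** *Let $|\mathcal F|\le N$, where $N\ge m+1$, and fix $\lambda\ge0$. For any domain distributions, with probability at least $1-1/N$, every $f\in\mathcal F$ satisfies*

$$R(f)\le\hat R(f)+\lambda\sqrt{\hat V_{out}(f)}+r_\lambda,\qquad r_\lambda=120\sqrt{\frac{\kappa(\lambda/100)\,t}{m}}.$$

The proof is in Appendix A. By property (ii), one special case is

$$R(f)\le\hat R(f)+100\sqrt{2t\,\hat q_{\max}\hat V_{out}(f)}+170\,t\sqrt{\hat q_{\max}/m}.\tag{4}$$

For equal sizes the remainder has order $t/\sqrt{mn}$. Treating each observation as its own domain recovers the order $t/m$ of [10].

**Corollary 2** *In the setting of Theorem 1, a zero-variance instance has $R(\hat f_\lambda)-R(f^*)\le r_\lambda$ with probability at least $1-1/N$. On any instance,*

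$$\mathbb E R(\hat f_\lambda)-R(f^*)\le\lambda\sqrt{V_{out}(f^*)+\frac1m\sum_iV_{in}(f^*|e_i)}+r_\lambda+\frac1N.$$

### 3.2 Lower bounds

**Theorem 3** *Fix any domain sizes, let $m+1\le N\le e^m$, and take $\mathcal F=\mathcal F_N$.*

*(a) For every $\lambda\ge0$, there is a zero-variance instance on which, with probability at least $1-4N^{-1/4}$, every minimizer in (1) satisfies*

$$R(\hat f_\lambda)-R(f^*)\ge\frac1{2600}\sqrt{\frac{\kappa(1000\lambda)\,t}{m}}.$$

*(b) For every domain-level rule $\hat f$, there is a zero-variance instance on which, with probability at least $1-4N^{-1/4}$,*

$$R(\hat f)-R(f^*)\ge\frac1{2600}\sqrt{\frac{\kappa(\infty)\,t}{m}}.$$

**Sketch of Proof**: One model has constant loss. The others are slightly worse and are noisy only on an admissible set. Condition (3) ensures that the noise nearly cancels in every domain for some of them. For (b), many of them reproduce the optimal model's row of the table exactly. Appendix B gives the full proof. $\square$

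On a zero-variance instance, the minimum in (1) is at most $R(f^*)$. Hence (a) is also a lower bound on any remainder that could replace $r_\lambda$ in Theorem 1.

**The minimax rate.** Part (b), together with Corollary 2 for $\lambda\ge100\sqrt m$, shows that the minimax rate among domain-level rules is $\sqrt{\kappa(\infty)t/m}$. If all $m_i=k$, then $\kappa(\infty)=\min\{1,\lfloor t/\log(1+k)\rfloor/n\}$, and the rate has order

$$\min\Big\{\sqrt{\frac tm},\ \frac{t}{\sqrt{mn\log(1+k)}}\Big\}.$$

No domain-level rule improves on the rate of ERM while $n\le t/\log(1+k)$. Beyond that point, the best one remains slower than sample variance penalization by a factor of order $\sqrt{k/\log(1+k)}$. For unequal sizes, $\kappa(\infty)\ge\hat q_{\max}$. One domain holding a constant fraction of the data thus removes the gain, however many other domains there are.

**No worst-case edge at the original tuning.** Corollary 2 of [1] takes $\lambda^2=2\log((2N+2)/\delta)/(m-1)$, which is at most $12t/m$ when $\delta\ge1/N$. By property (i), $\kappa(1000\lambda)=1$ once $m/n$ exceeds an absolute constant. The lower bound then has order $\sqrt{t/m}$, and the hard instance has identical domains. This is consistent with (2), and shows that its middle term cannot be dropped.

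**The price of a larger penalty.** Take $n\ge2$ equal sizes. By property (i), an improvement in rate requires $\lambda\gtrsim\sqrt{t/n}$. Let $p=\lfloor n/2\rfloor/n$, and consider two losses whose values in domain $e_i$ are

$$f_1=\tfrac12+\tfrac14\big(\mathbf 1\{i\le n/2\}-p\big),\qquad f_2=\tfrac12+\tfrac1{10}\min\{\lambda,1\}.$$

Since $\sqrt{p(1-p)}/4>1/10$, the estimator (1) selects $f_2$, while ERM selects the optimum $f_1$. Any fixed penalty that improves the zero-variance rate therefore has excess risk $\gtrsim\min\{1,\sqrt{t/n}\}$ on some noiseless instance.

**Parametric example.** The obstruction also occurs in small convex classes.

**Theorem 4** *Let $m_1\ge\dots\ge m_n$ and $1\le d\le n$. There is a class of $[0,1]$-valued losses, affine and $1$-Lipschitz in a parameter in $[0,1]^d\times[-1,1]^d$, for which every domain-level rule has a zero-variance instance with*

$$\mathbb ER(\hat f)-R(f^*)\ge\frac1{256\,m}\sum_{i=1}^d\sqrt{m_i}.$$

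The proof is in Appendix C. For fixed $n$, two parameters already force the order $m^{-1/2}$. So the rate $(\log m)/m$ discussed in the parametric example of [1] does not follow from $V(f^*)=0$ for any domain-level rule.

For equal sizes, the lower bound is $d/(256\sqrt{mn})$. To match it, apply (4) to a $1/m$-cover in the supremum norm, with $t=O(d\log m)$ and $\lambda=100\sqrt{2t/n}$. Passing to the whole class adds at most $(2+\lambda)/m$. Hence (1) has expected excess risk $O(d\log m/\sqrt{mn})$. The same argument with singleton domains gives $O(d\log m/m)$ for sample variance penalization.

### 3.3 Identical domains

When $\kappa<1$, the instances in Theorem 3 put all their noise in a few domains. If the domains are identical, this is impossible and the rate changes.

**Theorem 5** *Let $n\ge2$, $m_i=k$ and $100\le N\le e^m$. Consider zero-variance instances with $P_{e_1}=\dots=P_{e_n}$, and put*

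$$\varepsilon=\sqrt{\frac1k\log\Big(1+\frac{(N^{1/(n-1)}-1)^2}{k}\Big)}.$$

*There are absolute constants $c,C>0$ such that:*

*(a) Every domain-level rule on $\mathcal F_N$ has such an instance on which its excess risk is at least $c\varepsilon$ with probability at least $0.9$.*

*(b) If $|\mathcal F|\le N$ and $\lambda\ge m$, then on every such instance the excess risk of $\hat f_\lambda$ is at most $C\varepsilon$ with probability at least $0.9$.*

The proof is in Appendix D. The rate has order $\sqrt{t/m}$ when $n-1\le t/\log(1+k)$, and it is $O(t/m)$ when $n\ge t$. Thus $\log N$ identical domains suffice for the fast rate, whereas arbitrary domains of equal size must number $\Omega(m)$ when $t=o(m)$.

## 4 General Version

In [1], the points are drawn independently from a mixture, so the domain sizes are random. Suppose the $m$ domain labels are independent with law $\boldsymbol q=(q_1,\dots,q_n)$, where all $q_i>0$. The target is now $R_{\boldsymbol q}(f)=\sum_iq_iR(f|e_i)$. Empty domains are omitted from the table and from $\kappa$. Define $\kappa_{\boldsymbol q}$ by using $mq_i$ and $q_i$ in place of $m_i$ and $\hat q_i$.

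**Theorem 6** *Let $m+1\le N\le e^m$, and let the labels be random as above.*

*(a) Both parts of Theorem 3 hold with $R_{\boldsymbol q}$, $\kappa_{\boldsymbol q}$ and probability at least $1-6N^{-1/4}$.*

*(b) If $|\mathcal F|\le N$ and $\lambda\ge0$, then with probability at least $1-3/N$, every $f\in\mathcal F$ satisfies*

$$R_{\boldsymbol q}(f)\le\hat R(f)+\big(\lambda+4\sqrt{t/m}\big)\sqrt{\hat V_{out}(f)}+r_\lambda+\frac{18t}m.$$

The lower bound uses the expected sizes, and the upper bound uses the realized sizes. Part (b) explains the role of a penalty of order $\sqrt{t/m}$: it pays for estimating $\boldsymbol q$ by $\hat{\boldsymbol q}$. The proof is in Appendix E.

## 5 Conclusion

For finite classes with a constant-loss optimum, we determined up to constants how far between-domain variance regularization can improve on ERM. We also showed that no other use of the domain risks does better than its best tuning. The results concern worst-case in-distribution risk and do not rule out benefits under distribution shift. The upper bounds assume exact minimization, and the lower bounds do not cover algorithms that use individual losses or additional validation data.

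## A Proofs of Theorem 1 and Corollary 2

We start with a bound for one domain. It combines exponential tilting with Esseen's Fourier approach to anti-concentration [6]. The later union bound over scales is standard for self-normalized sums [3].

**Lemma 7** *Let $S$ be a sum of $k$ i.i.d. variables in $[0,1]$, and let $s^2=\operatorname{Var}S$. For $\theta,\gamma\in[0,1]$ and $b\in\mathbb R$,*

$$\mathbb E\exp\{\theta(\mathbb ES-S)-\gamma(S-b)^2\}\le\frac{e^{\theta^2s^2}}{\sqrt{1+\gamma s^2/81}}.$$

*The right side is at most $1$ if $162\,\theta^2k\le\log(1+\gamma k)$.*

**Proof:** Tilt each summand $X$ by the density $e^{-\theta X}/\mathbb Ee^{-\theta X}$, and write $\tilde{\mathbb E}$ for the tilted expectation. The left side equals

$$\mathbb Ee^{\theta(\mathbb ES-S)}\cdot\tilde{\mathbb E}e^{-\gamma(S-b)^2}.$$

The first factor is at most $e^{\theta^2s^2}$, because $e^y\le1+y+y^2$ for $|y|\le1$.

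The tilting density is at least $1/e$, so a tilted summand has variance $\tilde v\ge s^2/(ek)$. Let $\varphi$ be its characteristic function and $X'$ an independent copy. Since $\cos y\le1-11y^2/24$ for $|y|\le1$, every $|x|\le1$ satisfies

$$|\varphi(x)|^2=\tilde{\mathbb E}\cos\big(x(X-X')\big)\le1-\tfrac{11}{12}x^2\tilde v,\qquad\text{and hence}\qquad|\varphi(x)|^k\le e^{-x^2s^2/6}.$$

Let $T$ have density $\frac32(1-|u|)^2$ on $[-1,1]$. Its characteristic function is $\psi(x)=6(x-\sin x)/x^3$. We have $\psi(x)\ge1-x^2/20$ for $|x|\le2$, and $\psi(x)\ge3/x^2$ for $|x|\ge2$. In both cases $\psi(x)\ge1/(1+x^2)\ge e^{-x^2}$. Therefore

$$\tilde{\mathbb E}e^{-\gamma(S-b)^2}\le\tilde{\mathbb E}\psi\big(\sqrt\gamma(S-b)\big)\le\mathbb E|\varphi(\sqrt\gamma\,T)|^k\le\mathbb Ee^{-\gamma s^2T^2/6}.$$

The density of $|T|$ is at most $3$, so $|T|$ stochastically dominates the uniform law on $[0,1/3]$. The last expectation is thus at most

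$$\int_0^1e^{-\gamma s^2u^2/54}\,du\le\int_0^1\Big(1+\frac{\gamma s^2u^2}{81}\Big)^{-3/2}du=\Big(1+\frac{\gamma s^2}{81}\Big)^{-1/2}.$$

For the final claim, concavity and $s^2\le k$ give $\log(1+\gamma s^2/81)\ge\frac{s^2}{81k}\log(1+\gamma k)$. $\square$

**Proof of Theorem 1:** Put $\lambda_0=\lambda/100$, and order the sizes so that $m_1\ge\dots\ge m_n$. If the full set is $\lambda_0$-admissible, then $\kappa(\lambda_0)=1$, and Hoeffding's inequality with a union bound suffices. Assume it is not.

**Step 1. Choice of parameters.** Let $J=\{1,\dots,j\}$ be the shortest initial segment that is not $\lambda_0$-admissible. Then $j\ge2$ and $Q:=\hat q(J)\le2\kappa(\lambda_0)$. Put

$$\beta=\min\{\lambda_0^2/Q,\,m\},\qquad r=\sqrt{Qt/m},\qquad\theta=\frac{t}{13mr}.$$

Let $\ell(x)=\log(1+\min\{x,\beta\})$. The ratio $\ell(x)/x$ is nonincreasing and at most $1$. So for $i\ge j$,

$$1\ge\frac{\ell(m_i)}{m_i}\ge\frac{\sum_{l\in J}\ell(m_l)}{mQ}>\frac t{mQ}=169\,\theta^2.\tag{5}$$

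**Step 2. An exponential moment.** Fix $f$, $u\ge1$ and $b\in[0,1]$. Apply Lemma 7 to $S_i=m_i\hat R(f|e_i)$, with tilt $\theta/u$, center $m_ib$ and $\gamma_i=\min\{1,\beta/m_i\}/u^2$.

For $i>j$, concavity and (5) give

$$\log(1+\gamma_im_i)\ge\ell(m_i)/u^2\ge162(\theta/u)^2m_i,$$

so the corresponding factor is at most $1$. The factors with $i\in J$ have product at most $e^{\theta^2mQ}\le e^t$. Also,

$$\sum_i\gamma_i(S_i-m_ib)^2\le\frac{\beta m}{u^2}\big(\hat V_{out}(f)+(\hat R(f)-b)^2\big).$$

Independence now gives

$$\mathbb E\exp\Big\{\frac{\theta m}u\big(R(f)-\hat R(f)\big)-\frac{\beta m}{u^2}\big(\hat V_{out}(f)+(\hat R(f)-b)^2\big)\Big\}\le e^t.$$

**Step 3. Union bound.** By Markov's inequality, the exponent exceeds $5t$ with probability at most $N^{-4}$. There are at most $N^3$ triples with $f\in\mathcal F$, $u\in\{1,\dots,m\}$ and $b\in\{0,1/m,\dots,1\}$. With probability at least $1-1/N$, the exponent is at most $5t$ for all of them.

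On this event, fix $f$ and put $w=\lambda_0\sqrt{\hat V_{out}(f)}$. If $w>1$, the claim is trivial. Otherwise, choose $b$ nearest to $\hat R(f)$, so that $\beta m(\hat R(f)-b)^2\le1/4\le t$. Using $\beta m\le\lambda_0^2t/r^2$, we obtain

$$R(f)-\hat R(f)\le13\Big(\frac{w^2}{ur}+6ur\Big).$$

Take $u=\max\{1,\lceil w/r\rceil\}$, which is at most $m$ because $r\ge1/m$. Then $w\le ur\le w+r$, so

$$R(f)-\hat R(f)\le91w+78r\le\lambda\sqrt{\hat V_{out}(f)}+r_\lambda.\qquad\square$$

**Proof of Corollary 2:** On the event of Theorem 1,

$$R(\hat f_\lambda)\le\hat R(f^*)+\lambda\sqrt{\hat V_{out}(f^*)}+r_\lambda.$$

If $V(f^*)=0$, the right side equals $R(f^*)+r_\lambda$ almost surely. Off the event, the inequality holds after adding $1$. For the second claim, take expectations and use Jensen's inequality together with

$$\mathbb E\hat V_{out}(f^*)\le\sum_i\hat q_i\,\mathbb E\hat R(f^*|e_i)^2-R(f^*)^2=V_{out}(f^*)+\frac1m\sum_iV_{in}(f^*|e_i).\qquad\square$$

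## B Proof of Theorem 3

A *decoy* is a loss with a specified finitely supported law in each domain. In our instances, one coordinate of $\mathbf x$ is constant and the other $N-1$ coordinates are independent copies of a decoy.

**Lemma 8** *Suppose a decoy has risk $\bar r$, and let $A\subseteq[0,\bar r-\Delta]$ with $\Delta>0$. Let $p>0$ be the probability that its $n$ empirical domain risks all equal a common value in $A$. Then every domain-level rule on $\mathcal F_N$ has an instance of the above form on which its excess risk is at least $\Delta$ with probability at least $1-1/(Np)$.*

**Proof:** Choose the index $a$ of the constant coordinate uniformly. Independently, draw its value from the conditional law of the common value, given the event in the statement. Row $a$ of the table then has the law of a decoy row conditioned on an event of probability $p$.

Given $a$, the table therefore has density at most $1/p$ with respect to the law $\mathbb P_*$ of $N$ independent decoy rows. The selected index $\hat a$ satisfies

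$$\mathbb P(\hat a=a)\le\frac1N\sum_{a'=1}^N\frac{\mathbb P_*(\hat a=a')}p=\frac1{Np}.$$

Some fixed index and value satisfy the same bound, and every other index has excess risk at least $\Delta$. $\square$

**Proof of Theorem 3:** We may assume $N\ge256$, since otherwise the claims are vacuous. Put $\Lambda=1000\lambda$ for (a) and $\Lambda=\infty$ for (b). Let $J$ attain $Q=\kappa(\Lambda)$, and put $\beta=\Lambda^2/Q$ and $M=\sum_{i\in J}m_i$. Admissibility and property (iii) imply

$$\sum_{i\in J}\log(1+\min\{m_i,\beta\})\le\frac{5t}4,\qquad M\le3mQ,\qquad t\le2mQ.\tag{6}$$

The slack in (6) is used in Appendix E.

**Step 1. Cancellation in one domain.** Under $\mathbb P_0$, let $X$ equal $1$ and $-1$ with probability $1/24$ each, and $0$ otherwise. Let $S_i$, $i\in J$, be independent sums of $m_i$ independent copies of $X$. The characteristic function of $X$ is

$$\varphi(x)=1-\tfrac16\sin^2(x/2)\ge e^{-x^2/4}.$$

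For finite $\beta$ and a standard normal $G$, this gives

$$\mathbb E_0e^{-\beta S_i^2/m_i}=\mathbb E\,\varphi\big(G\sqrt{2\beta/m_i}\big)^{m_i}\ge\mathbb Ee^{-\beta G^2/2}=(1+\beta)^{-1/2}.\tag{7}$$

Since $\varphi>0$, Fourier inversion shows that $p_0=\mathbb P_0(S_i=0)$ is the largest atom of $S_i$. We use a standard smoothing argument (see [2]). Adding an independent uniform variable on $[-1/2,1/2]$ to $S_i$ gives a density bounded by $p_0$, with variance $(m_i+1)/12$. Any density bounded by $p_0$ has variance at least $1/(12p_0^2)$. Hence

$$\mathbb P_0(S_i=0)\ge(1+m_i)^{-1/2}.\tag{8}$$

**Step 2. Tilting.** Put $\theta=\frac1{25}\sqrt{t/(mQ)}\le1$. Let $\mathbb P_\theta$ tilt each copy of $X$ by $e^{\theta X}/Z$, where $Z=(11+\cosh\theta)/12\le e^{\theta^2/2}$. The tilted mean is

$$\mu=\frac{\sinh\theta}{11+\cosh\theta}\ge\frac\theta{13},\qquad\text{so}\qquad\Delta:=\frac{Q\mu}8\ge\frac1{2600}\sqrt{\frac{Qt}m}.$$

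Whenever $\sum_JS_i\ge-\sqrt{2Mt}$, (6) gives

$$\frac{d\mathbb P_\theta}{d\mathbb P_0}\ge\exp\Big(-\theta\sqrt{2Mt}-\frac{M\theta^2}2\Big)\ge\exp\Big(-\frac{\sqrt6\,t}{25}-\frac{3t}{1250}\Big)\ge N^{-1/8}.\tag{9}$$

**Step 3. Proof of (b).** Use the decoy $\frac12+\frac14X\mathbf 1\{i\in J\}$ with $X$ tilted. Its risk is $\frac12+2\Delta$. By (6), (8) and (9), all the $S_i$ vanish with probability at least $N^{-5/8}N^{-1/8}=N^{-3/4}$. Apply Lemma 8 with $A=\{1/2\}$.

**Step 4. Proof of (a).** Let $f^*\equiv\frac12$, and use the decoy $\frac12-\Delta+\frac14X\mathbf 1\{i\in J\}$ with $X$ tilted. It takes values in $[0,1]$ and has risk $\frac12+\Delta$. Put $Y=\beta\sum_JS_i^2/m_i$, and consider the event

$$B=\Big\{Y\le t,\ \ -\sqrt{2Mt}\le\sum_{i\in J}S_i\le0\Big\}.$$

By (6)–(8), $\mathbb E_0e^{-Y}\ge N^{-5/8}$, so $\mathbb P_0(Y\le t)\ge N^{-5/8}-1/N$. Hoeffding's inequality gives $\mathbb P_0(|\sum_JS_i|>\sqrt{2Mt})\le2/N$. Symmetry and (9) then yield

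$$p:=\mathbb P_\theta(B)\ge N^{-1/8}\cdot\tfrac12\big(N^{-5/8}-3/N\big)\ge\tfrac14N^{-3/4}.$$

On $B$, a decoy $f$ has $\hat R(f)\le\frac12-\Delta$. Since $\hat V_{out}(f)\le\frac1{16m}\sum_JS_i^2/m_i$ and $\Lambda^2=Q\beta$, it also has

$$\lambda\sqrt{\hat V_{out}(f)}\le\frac1{4000}\sqrt{\frac{Qt}m}<\Delta.$$

Its objective value is thus strictly below that of $f^*$, so every minimizer is a decoy. The probability that no decoy satisfies $B$ is

$$(1-p)^{N-1}\le\frac1{Np}\le4N^{-1/4},$$

where the first inequality holds because $Np(1-p)^{N-1}$ is a binomial probability. $\square$

## C Proof of Theorem 4

**Proof:** We use Assouad's method [15]. A data point is $\mathbf z=(i,U,U')$, where $i$ is its domain and $|U|,|U'|\le2$. For $w\in[0,1]^d$ and $b\in[-1,1]^d$, let

$$f_{w,b}(\mathbf z)=\frac12+\frac18\Big[\mathbf 1\{i\le d\}\big(w_iU+(1-w_i)U'+b_i\big)-\sum_{l\le d}\hat q_lb_l\Big].$$

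This loss lies in $[0,1]$, and it is affine and $1$-Lipschitz in $(w,b)$ for the Euclidean norm.

An instance is indexed by $\omega\in\{0,1\}^d$ and $a\in[-1,1]^d$. In domain $i\le d$, let $X\in\{-1,1\}$ have mean $\mu_i=1/(4\sqrt{m_i})$. Set $(U,U')=(a_i,a_i+X)$ if $\omega_i=1$, and $(U,U')=(a_i+X,a_i)$ if $\omega_i=0$. In the other domains, set $U=U'=0$. Then

$$R(f_{w,b})=\frac12+\frac18\sum_{i\le d}\hat q_i\big(a_i+\mu_i|w_i-\omega_i|\big).$$

The loss $f_{\omega,-a}$ is optimal and constant, so the instance is zero-variance.

Draw $\omega$ and $a$ independently and uniformly. The table is determined by the sample means $\bar U_i$ and the differences $D_i=\bar U_i'-\bar U_i$, for $i\le d$. The other domains are independent of $(\omega_i,\bar U_i,D_i)$.

If $\omega_i=1$, then $D_i=\bar X_i$, and given $D_i$ the mean $\bar U_i$ is uniform on $[-1,1]$. If $\omega_i=0$, then $D_i=-\bar X_i$, and given $D_i$ the mean $\bar U_i$ is uniform on $[-1-D_i,1-D_i]$.

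Call $\int\min(dP,dP')$ the overlap of two laws. Since $|D_i|\le1$, the two uniform laws have overlap at least $1/2$. The Kullback–Leibler divergence between the two laws of $D_i$ is at most

$$m_i\mu_i\log\frac{1+\mu_i}{1-\mu_i}\le4m_i\mu_i^2=\frac14,$$

so Pinsker's inequality gives them overlap at least $1/2$. The two laws of $(\bar U_i,D_i)$ therefore have overlap at least $1/4$. Every estimator then satisfies $\mathbb E|\hat w_i-\omega_i|\ge1/8$.

The average excess risk is at least $\frac1{64}\sum_{i\le d}\hat q_i\mu_i=\frac1{256m}\sum_{i\le d}\sqrt{m_i}$, and some instance attains at least the average. $\square$

## D Proof of Theorem 5

Write $g=N^{1/(n-1)}-1$ and $u=\log(1+g)=t/(n-1)$. Then $u\le g$, $u\le2k$ and $\varepsilon\le g/k$.

**Proof of (a):** First suppose $g\le e^{12}$. Then $g\lesssim u$, so $\varepsilon\lesssim t/m$. Use a Bernoulli decoy with mean $\Delta=t/(4m)$ in every domain, and take $A=\{0\}$. Since $p=(1-\Delta)^m\ge N^{-1/2}$ and $N\ge100$, Lemma 8 gives the claim.

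Now suppose $g>e^{12}$, and put

$$\sigma=\min\{\sqrt k,\ ge^{-12}\}\ge1,\qquad y=\sqrt{\tfrac1{12}\log(g/\sigma)}\ge1,\qquad\theta=y/\sigma.$$

We have $\theta\le1$: either $y=1$, or $\sigma^2=k$ and $12y^2\le u\le2k$.

Let $X$ equal $\pm1$ with probability $v/2$ each and $0$ otherwise, where $v=\sigma^2/k$. Tilt it by $e^{\theta X}/Z$, where $Z=1+v(\cosh\theta-1)\le\min\{2,e^{v\theta^2}\}$. The tilted mean is at least $v\theta/2$. Use the decoy $(1+X)/2$ in every domain. Its risk is at least $\frac12+\Delta$, with $\Delta=\sigma y/(4k)$.

Let $S$ be a sum of $k$ independent copies of $X$. Before tilting, Chebyshev's inequality and symmetry give $\mathbb P_0(-2\sigma\le S\le0)\ge3/8$. After tilting, this event has probability at least $\frac38e^{-2y-y^2}\ge e^{-4y^2}$. The interval contains at most $3\sigma$ integers. With $A=[0,1/2]$, convexity gives

$$p\ge\sum_{-2\sigma\le l\le0}\mathbb P_\theta(S=l)^n\ge\frac{e^{-4ny^2}}{(3\sigma)^{n-1}}\ge\big(3\sigma e^{8y^2}\big)^{-(n-1)}\ge\Big(\frac{10}g\Big)^{n-1}\ge\frac{10}N.$$

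By Lemma 8, it remains to check that $\Delta\gtrsim\varepsilon$. If $\sigma=ge^{-12}$, this follows from $\varepsilon\le g/k$. If $\sigma=\sqrt k$, it follows from $\log(1+g^2/k)\le36y^2$. $\square$

**Proof of (b):** Fix $f$. Put $S_i=k\hat R(f|e_i)$, $s^2=\operatorname{Var}S_i\le k$, and

$$D=k\big(R(f)-\hat R(f)\big),\qquad W=nk^2\hat V_{out}(f)=\frac1{2n}\sum_{i,l}(S_i-S_l)^2.$$

If $f$ minimizes (1), then $\hat R(f)\le R(f^*)$ and $\lambda^2\hat V_{out}(f)\le1$. Its excess risk is then at most $D/k$, and $W\le1/2$. We may assume $s>0$, since otherwise $D=0$.

Jensen's inequality gives $e^{-2W}\le\frac1n\sum_l\exp\{-\sum_{i\ne l}(S_i-S_l)^2\}$. In each term, condition on $S_l$ and apply Lemma 7 with $\gamma=1$ to the other sums. Then apply it with $\gamma=0$ to $S_l$. For $\theta\in[0,1]$, this gives

$$\mathbb Ee^{n\theta D-2W}\le e^{n\theta^2s^2}(1+s^2/81)^{-(n-1)/2}.$$

Put

$$\tau=\frac{t+4}{n-1},\qquad h=\Big(\tau-\tfrac12\log(1+s^2/81)\Big)_+,\qquad x=2s\sqrt h+2h.$$

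With $\theta=\min\{1,\sqrt h/s\}$, we have $\theta x-\theta^2s^2\ge h$. Markov's inequality therefore gives

$$\mathbb P(D>x,\ W\le1/2)\le e^{1-(n-1)\tau}=e^{-3}/N.$$

After a union bound over $\mathcal F$, it remains to show $x\lesssim k\varepsilon$.

The function $\Phi(a)=a\log(1+g^2/a)$ is increasing, and $k^2\varepsilon^2=\Phi(k)\ge\Phi(u/2)\ge u^2/2$. Since $t\ge4$, we have $h\le\tau\le2u\lesssim k\varepsilon$. We bound $s^2h$ in two cases.

If $\tau\le1$ and $h>0$, then $s^2\le81(e^{2\tau}-1)\lesssim\tau$. Hence $s^2h\lesssim\tau^2\lesssim\Phi(k)$.

If $\tau>1$, then $g>1/2$ and $e^\tau\le e^4(1+g)\lesssim g$. Hence

$$s^2h\le\tfrac12s^2\log\big(1+81e^{2\tau}/s^2\big)\lesssim\Phi(s^2)\le\Phi(k).\qquad\square$$

## E Proof of Theorem 6

**Proof of (a):** In Appendix B, choose $J$ attaining $Q=\kappa_{\boldsymbol q}(\Lambda)$, and define $\beta$, $\theta$, $\Delta$ and the decoys from this $Q$. The instances do not depend on the realized labels, and the decoys have the stated risks under $R_{\boldsymbol q}$. The proof of property (iii) applies to the sizes $mq_i$, so $t\le2mQ$.

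Multinomial counts are negatively associated [8]. In particular, $\mathbb E\prod_ig_i(m_i)\le\prod_i\mathbb Eg_i(m_i)$ for nonnegative nondecreasing functions $g_i$. With Jensen's inequality, this gives

$$\mathbb E\prod_{i\in J}(1+\min\{m_i,\beta\})\le\prod_{i\in J}(1+\min\{mq_i,\beta\})\le N.$$

So the first inequality in (6) fails with probability at most $N^{-1/4}$. Since $M$ is binomial with mean $mQ$,

$$\mathbb P(M>3mQ)\le e^{(e-4)mQ}\le N^{-1/2}.$$

Conditionally on labels satisfying (6), the estimates in Appendix B hold unchanged. For Theorem 3(b), the constant in Lemma 8 is always $1/2$, so we may average over the labels before fixing its index. The total failure probability is at most $6N^{-1/4}$. $\square$

**Proof of (b):** Fix $f$, and put $\sigma^2=\sum_i\hat q_i(R(f|e_i)-R(f))^2$. Theorem 4 of [10] concerns $m$ i.i.d. variables in $[0,1]$ with unbiased sample variance $V_m$. It states that, with probability at least $1-\delta$, their mean exceeds their sample mean by at most

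$$\sqrt{\frac{2V_m\log(2/\delta)}m}+\frac{7\log(2/\delta)}{3(m-1)}.$$

Apply it with $\delta=N^{-2}$ to the values of $R(f|e)$ at the $m$ labels. This gives

$$R_{\boldsymbol q}(f)\le R(f)+4\sigma\sqrt{t/m}+14t/m.$$

Now condition on the labels. If $\sigma>0$, put $w_i=(R(f|e_i)-R(f))/\sigma$, so that $\sum_i\hat q_iw_i=0$ and $\sum_i\hat q_iw_i^2=1$. The Cauchy–Schwarz inequality gives

$$\sqrt{\hat V_{out}(f)}\ge\sum_i\hat q_iw_i\hat R(f|e_i).$$

The right side has mean $\sigma$, and it is a sum of independent terms whose squared ranges total at most $1/m$. By Hoeffding's inequality, $\sigma\le\sqrt{\hat V_{out}(f)}+\sqrt{t/m}$ with probability at least $1-N^{-2}$. This also holds trivially if $\sigma=0$.

A union bound now shows that, with probability at least $1-2/N$, every $f\in\mathcal F$ satisfies

$$R_{\boldsymbol q}(f)\le R(f)+4\sqrt{t\,\hat V_{out}(f)/m}+18t/m.$$

Combining this with Theorem 1, applied conditionally on the labels, proves the claim. $\square$
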